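# On optimal iterations for block systems with convex or inf-sup constraints

Claude

*Autonomous unpublished manuscript*

**Summary** Under a definiteness condition, a saddle point matrix with negated second block row is symmetric in an inner product that depends affinely on its blocks. We show that row transformations and inner products of this kind lead to optimal iterations for general block systems. We consider bounded classes of nonsingular block matrices that are described either by linear matrix inequalities or by inf-sup conditions. We work in exact arithmetic and count steps of simultaneous products with the blocks and their adjoints. For every such class we characterize the optimal worst-case convergence factor $\rho_*$. No adaptive or randomized algorithm has a smaller factor. Every larger factor is achieved by a stationary recurrence whose length depends only on the block structure. For classes of the first kind, the parameters of a nearly optimal recurrence can be found during the iteration from one crude bound. We compute $\rho_*$ for two classes of saddle point matrices, and we determine the optimal order of complexity for multiple saddle point matrices with a fixed number of blocks.

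**Key words** saddle point problem – short recurrence – non-standard inner product – matrix convexity – inf-sup condition

**Mathematics Subject Classification (2020):** 65F10, 65Y20, 15A22, 47A20

## 1 Introduction

A linear system in saddle point form [1] can be written with the matrix

$$\mathcal A=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix},\qquad A=A^*>0,\quad C=C^*\ge0. \tag{1.1}$$

Extending [13,2], Liesen and Parlett [18] studied the form given by

$$\mathcal M(\gamma)=\begin{bmatrix}A-\gamma I&B^*\\B&\gamma I-C\end{bmatrix}, \tag{1.2}$$

with respect to which $\mathcal A$ is symmetric. They characterized when $\mathcal M(\gamma)>0$ and derived a conjugate gradient (CG) method for this case. They left the indefinite case open, and they noted that the need to estimate $\gamma$ is a drawback. Related inner products are studied in [4,19,14].

These constructions raise a general question. Given what is known about the blocks of a matrix, how fast can any iteration converge, and does a short recurrence reach that speed? For a positive definite matrix with known spectral interval, the Chebyshev iteration gives the answer. For a block matrix, an algorithm may evaluate any polynomial in the noncommuting blocks. After $k$ steps its search space can have a dimension exponential in $k$, so it is not clear that a few vectors suffice.

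In this paper we answer the question for two kinds of bounded classes of nonsingular matrices.

- In a *convex class*, the blocks may be repeated and may be coupled by arbitrary linear matrix inequalities. No definiteness of the system matrix is assumed.
- In an *inf-sup class*, the off-diagonal part is skew-Hermitian, and nonconvex conditions such as $BB^*+C\ge\sigma^2I$ are allowed. Every nonsingular matrix (1.1) lies in such a class.

Our main result, Theorem 4.5, shows that in both cases the optimal factor $\rho_*$ is determined by the ellipses of small matrices contained in the class. For every $\rho\in(\rho_*,1)$ there is a recurrence with a bounded number of vectors whose iteration matrix is $\rho$ times a unitary matrix. Here unitarity refers to an inner product which, for convex classes, is affine in the blocks, as in (1.2). If the parameters are wrong, slow convergence exposes a linear inequality that they violate. For convex classes we use this to correct them.

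For two blocks with separate spectral bounds, the optimal complexity is known up to constant factors, even for nonlinear problems [22,17]. Shugart and Altschuler [23] showed that treating the two block rows differently can be strictly faster than any Krylov subspace method for (1.1). Lower bounds for unstructured matrices are given in [9,6]. We know of no earlier exact characterization for general block structures.

Several of our tools have precedents. Inscribed ellipses govern the growth of polynomials in commuting variables on real convex bodies [5]. Evaluating a matrix symbol off the unit circle is a form of the Combes–Thomas argument [8]. Our use of compressions follows the theory of matrix convex sets [10], and the random rotation in Section 3 is in the spirit of [7]. The energy identity in Section 4.1 is of the kind used for wave digital filters [12] and kinetic schemes [3].

Section 2 introduces the classes and the cost model, and Section 3 gives the lower bound. In Section 4 we construct the recurrence and prove the main result. Section 5 deals with unknown parameters, and Section 6 contains examples.

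*Notation.* Spaces are complex and finite dimensional, $(u,v)=v^*u$, and $\|u\|_M^2=(Mu,u)$. A Laurent polynomial has degree at most $d$ if it involves only $\omega^{-d},\dots,\omega^d$. We write $F^\sharp(\omega)=F(1/\bar\omega)^*$, which equals $F(\omega)^*$ for $|\omega|=1$. Arithmetic is exact throughout.

## 2 Classes of block matrices

The *data* of a problem are spaces $H_1,\dots,H_q$ and a tuple $X=(X_1,\dots,X_g)$ of linear maps between them. The indices of the domain and the target of each $X_\nu$ are fixed. The dimensions are arbitrary and may be zero. Direct sums of data are formed space by space. Given isometries $V_i$ into $H_i$, the corresponding *compression* replaces each $X_\nu:H_i\to H_l$ by $V_l^*X_\nu V_i$.

A *pencil* $L$ is a block matrix whose block rows and columns are labeled by spaces, with repetitions allowed. Each block is a linear combination, with fixed scalar coefficients, of those symbols $I,X_\nu,X_\nu^*$ that fit its labels. A pencil is *square* if its row and column labels agree, *Hermitian* if it equals its formal adjoint, and *constant* if it contains only the symbol $I$. For example, (1.1) is a square pencil in $X=(A,B,C)$.

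**Definition 2.1** A *convex class* is a collection of data that is bounded in norm, closed for each choice of dimensions, and stable under direct sums and compressions. We assume that it has a member in which all spaces are nonzero.

Any family of inequalities $P(X)\ge0$ with Hermitian pencils $P$ defines a convex class, provided its solutions are bounded and include such a member. A lower bound on $BB^*$, however, is not preserved by compressions. We therefore need a second notion.

**Definition 2.2** Let the data be maps $A_i$ on $H_i$ and $T_{li}:H_i\to H_l$ for $l<i$. Let $\mathcal A$ have the blocks

$$\mathcal A_{ii}=A_i,\qquad \mathcal A_{li}=T_{li},\qquad \mathcal A_{il}=-T_{li}^*\quad(l<i).$$

Given nonempty compact convex sets $\Delta_i\subset\mathbb C\times[0,\infty)^{i-1}$, the corresponding *inf-sup class* consists of all data with

$$\big((A_iy,y),\ \|T_{1i}y\|^2,\dots,\|T_{i-1,i}\,y\|^2\big)\in\Delta_i \tag{2.1}$$

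for all $i$ and all unit vectors $y\in H_i$.

An inf-sup class is bounded, closed, and stable under direct sums and unitary changes of bases. For (1.1), take $T_{12}=B^*$, $\Delta_1\subset(0,\infty)$, and $\Delta_2\subset[0,\infty)^2\setminus\{0\}$. Then all members are nonsingular. This covers stabilized Stokes problems in which $B$ is rank deficient and $C$ is singular.

An *algorithm* for $L(X)x=b$ knows $L$, the class, the dimensions, and $b$. In one *step* it chooses some vectors and receives their products with the $X_\nu$ and $X_\nu^*$. The number of vectors may be any function of the step number, but it is bounded independently of the dimensions. All other computations are free and may be randomized. For (1.1), a step amounts to multiplying $\mathcal A$ by a block of vectors. Products that depend on each other require separate steps.

An *ellipse* in a class $\mathcal C$ is a function

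$$X(\omega)=X^{(0)}+\omega X^{(+)}+\omega^{-1}X^{(-)}$$

on fixed spaces with $X(\omega)\in\mathcal C$ for $|\omega|=1$. On the unit circle, $L(X(\omega))$ is a Laurent polynomial. We denote it by $L_X(\omega)$ and evaluate it also off the circle. For square $L$ we define

$$\rho_*=\sup\{\rho\in(0,1):\ L_X(1/\rho)\text{ is singular for some ellipse }X\text{ in }\mathcal C\}, \tag{2.2}$$

where $\sup\emptyset=0$.

## 3 A lower bound

**Lemma 3.1** *Let $\mathcal C$ be stable under direct sums and unitary changes of bases, and let $L$ be square. Suppose that $L_X(1/\rho)$ is singular for an ellipse in $\mathcal C$ and some $\rho\in(0,1)$. Then for every algorithm and every $k$ there is a random problem with data in $\mathcal C$ such that, with probability at least $0.99$, the residual after $k$ steps satisfies*

$$\|r_k\|\ge\tfrac12\sqrt{1-\rho^2}\,\rho^{k+1}\|b\|. \tag{3.1}$$

*Proof* Choose a unit vector $\eta$ with $\eta^*L_X(1/\rho)=0$. For a vector Laurent polynomial $y$ of degree at most $k$, the polynomial $r=\eta-L_Xy$ has degree at most $k+1$, and $\eta^*r(1/\rho)=1$. By the Cauchy–Schwarz inequality, its coefficient vector satisfies

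$$\|r\|\ge\Big(\sum_{|j|\le k+1}\rho^{-2j}\Big)^{-1/2}\ge\sqrt{1-\rho^2}\,\rho^{k+1}. \tag{3.2}$$

Let $Z$ be the cyclic shift on $\mathbb C^{2k+3}$, with basis $e_{-k-1},\dots,e_{k+1}$. For a large integer $K$ and a unit vector $f\in\mathbb C^K$, put

$$\widehat X=\big(X^{(0)}\otimes I+X^{(+)}\otimes Z+X^{(-)}\otimes Z^{-1}\big)\otimes I_K,\qquad \widehat b=\eta\otimes e_0\otimes f.$$

Diagonalizing $Z$ shows that $\widehat X\in\mathcal C$. The random problem is $U^*\widehat XU$ with right hand side $U^*\widehat b$, where $U=(U_1,\dots,U_q)$ consists of independent Haar unitaries.

We generate $U$ while the algorithm runs. At any time, $U_i$ has been fixed on a subspace $\mathcal V_i$, and conditionally it is a uniformly distributed isometry from $\mathcal V_i^\perp$ onto $(U_i\mathcal V_i)^\perp$. We start by drawing the preimages of the components of $\widehat b$.

In each step we first extend $U_i$ to the chosen vectors. A new direction is mapped to the normalized projection of a fresh Gaussian vector onto $(U_i\mathcal V_i)^\perp$. We then multiply the images by $\widehat X_\nu$ and $\widehat X_\nu^*$, and draw uniform preimages of any new directions that arise. Finally we extend $U$ to the components of the output, again using Gaussian vectors. Each draw has the correct conditional distribution, so this simulates the algorithm on the random problem.

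Draw in advance the largest number of Gaussian vectors that may be needed. Let $R\subset\mathbb C^K$ be the smallest subspace such that they lie in the spaces $H_i\otimes\mathbb C^{2k+3}\otimes R$. By induction, after $j\le k$ steps,

$$U_i\mathcal V_i\subset H_i\otimes\operatorname{span}\{e_{-j},\dots,e_j\}\otimes f+H_i\otimes\mathbb C^{2k+3}\otimes R.$$

The rotated residual is therefore $r\otimes f$, with $r$ as in (3.2), plus a vector whose last tensor factor lies in $R$. Projecting the last factor onto $R^\perp$ gives $\|r_k\|\ge\|r\|\operatorname{dist}(f,R)$.

The distribution of $R$ is unitarily invariant, and $\dim R$ is bounded independently of $K$. Hence $\operatorname{dist}(f,R)\to1$ in probability as $K\to\infty$. □

If the pencil and the ellipse have real coefficients, the same proof with orthogonal matrices gives real problems. This applies to all examples in Section 6.

## 4 Construction of an optimal iteration

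In this section $L$ may be rectangular. We give each $X_\nu$, and its adjoint, a *weight* $d_\nu\in\{1,2\}$, and we give $I$ the weight zero. The part of weight $d$ of a pencil $P$ is denoted by $P^{(d)}$. Weight two is needed only in Section 4.3, where it marks a product of two blocks. Elsewhere all weights are one.

### 4.1 The recurrence

**Definition 4.1** Let $0<\rho<1$. A *$\rho$-decomposition* of $L$ consists of numbers $\omega_1,\dots,\omega_N$ of modulus one, Hermitian pencils $P_1,\dots,P_N$ on the domain of $L$, and constant pencils $Q$ and $S=S^*$, such that, coefficient by coefficient,

$$QL=\mathrm iS+\sum_j\zeta_jP_j,\qquad \zeta_j=\frac{1+\rho\omega_j}{1-\rho\omega_j}, \tag{4.1}$$

$$M\equiv\sum_jP_j\ \text{ is constant},\qquad \sum_j\omega_jP_j^{(2)}=0. \tag{4.2}$$

The multiplier $Q$ generalizes the negation of a block row, and $\mathcal P=P_1(X)\oplus\dots\oplus P_N(X)$ takes the place of $\mathcal M(\gamma)$. We omit the argument $X$ when it is clear.

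**Algorithm 4.1**

Input: $b$ and a $\rho$-decomposition with $M>0$.

Initialize: $s_1=\dots=s_N=0$.

For $k=0,1,\dots$:

$$x_k=(M+\mathrm iS)^{-1}\Big(Qb-2\sum_jP_js_j\Big), \tag{4.3}$$

$$s_j\leftarrow\rho\,\omega_j(s_j+x_k),\qquad j=1,\dots,N. \tag{4.4}$$

Since $M+\mathrm iS$ is constant, applying its inverse only forms linear combinations of vectors. If all weights are one, $x_k$ is available after $k$ steps. Forming the linear combinations in $\sum_jP_js_j$ first, we need at most one product with each $X_\nu$ and $X_\nu^*$ per block row. For (1.1) these are the four block products of one multiplication by $\mathcal A$.

The iteration matrix acting on $s=(s_1,\dots,s_N)$ is $\rho\,\mathcal U$, where

$$(\mathcal Us)_j=\omega_j\big(s_j+e(s)\big),\qquad e(s)=-2(M+\mathrm iS)^{-1}\sum_jP_js_j.$$

**Lemma 4.2** *If $M>0$, then $\mathcal U^*\mathcal P\mathcal U=\mathcal P$. If in addition $\mathcal P\ge0$ and $L(X)x=b$, then*

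$$\|x_k-x\|_M\le\frac{2\rho^{k+1}}{1-\rho}\,\|x\|_M. \tag{4.5}$$

*Proof* For $e=e(s)$ we have $2\operatorname{Re}\sum_j(P_js_j,e)=-\|e\|_M^2$. Hence

$$(\mathcal P\mathcal Us,\mathcal Us)=(\mathcal Ps,s)+2\operatorname{Re}\sum_j(P_js_j,e)+\|e\|_M^2=(\mathcal Ps,s).$$

If $\mathcal P\ge0$, the same relation and the Cauchy–Schwarz inequality give $\|e(s)\|_M\le2\|s\|_{\mathcal P}$.

Put $\widehat s_j=\rho\omega_j(1-\rho\omega_j)^{-1}x=\frac12(\zeta_j-1)x$. By (4.1), $\widehat s$ is a fixed point of the algorithm with output $x$. Thus $x_k-x=-\rho^ke(\mathcal U^k\widehat s)$. Since $\|\widehat s\|_{\mathcal P}\le\rho(1-\rho)^{-1}\|x\|_M$, (4.5) follows. □

When $\mathcal P>0$, the fixed point equation has the shifted unitary matrix $I-\rho\,\mathcal U$. It can therefore also be solved by the short recurrence minimal residual method of [16], in the $\mathcal P$-inner product.

### 4.2 Existence of the inner product

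The next result shows that singular ellipses are the only obstruction to a definite decomposition.

**Theorem 4.3** *Let $\mathcal C$ be a convex class, let $L$ have $p$ block columns, and let $0<\rho<1$. Then at least one of the following holds.*

*(a) There are Laurent polynomials $X_\nu(\omega)$ of degrees at most $d_\nu$, on spaces of dimensions at most $p$, such that $X(\omega)\in\mathcal C$ for $|\omega|=1$ and $L_X(1/\rho)$ has a nonzero null vector.*

*(b) There are $\delta>0$ and a $\rho$-decomposition with $P_j(X)\ge\delta I$ for all $j$ and all $X\in\mathcal C$. The number $N$ is bounded in terms of $p$ and $g$ alone.*

*Proof* Let $\mathcal F$ be the real vector space of Hermitian pencils on the domain of $L$. Each $X\in\mathcal C$ and each vector $x$ in that domain define a linear functional

$$m_{X,x}(P)=(P(X)x,x),\qquad P\in\mathcal F.$$

We extend functionals on $\mathcal F$ complex linearly to $\mathcal F+\mathrm i\mathcal F$. By stability under direct sums, the $m_{X,x}$ form a convex cone $\mathcal K$.

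The functional $m_{X,x}$ does not change when each $H_i$ is compressed to the span of the components of $x$ that lie in it. So dimensions at most $p$ suffice. Consequently $\{m\in\mathcal K:m(I)=1\}$ is a compact base of $\mathcal K$, and $\mathcal K$ is closed.

Let $\mathcal T$ be the space of curves $v$ from the unit circle to the dual of $\mathcal F$ such that $v(\omega)(P)$ is a trigonometric polynomial of degree at most $d$ whenever $P=P^{(d)}$. In particular, $v(I)$ does not depend on $\omega$. Let $\mathcal T_+$ be the cone of curves with values in $\mathcal K$. Its base $\{v(I)=1\}$ is compact and convex. Consider the problem

$$v\in\mathcal T_+,\qquad v(I)=1,\qquad v(1/\rho)(QL)=0\ \text{ for all constant }Q, \tag{4.6}$$

where $Q$ maps the target of $L$ to its domain.

*Suppose that (4.6) has a solution.* Write $v(\omega)=m_{X(\omega),x(\omega)}$, where the components of $x(\omega)$ span the spaces. The inner products between components in the same space are values of $v(\omega)$ on constant pencils, so they do not depend on $\omega$. After unitary changes of bases, the spaces and the vector $x\neq0$ are therefore independent of $\omega$.

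The numbers $(X_\nu(\omega)x_a,x_{a'})$ are values of $v(\omega)$ on pencils of weight $d_\nu$. Since the components $x_a$ span the spaces, $X_\nu(\omega)$ is a Laurent polynomial of degree at most $d_\nu$. The last condition in (4.6) says that each component of $L_X(1/\rho)x$ is orthogonal to all components of $x$ in the same space. Hence $L_X(1/\rho)x=0$, and (a) holds.

*Suppose that (4.6) has no solution.* Separating a compact convex set from the origin gives a constant $Q$ and $\delta_0>0$ such that

$$\ell(v)=\operatorname{Re}v(1/\rho)(QL)-\delta_0v(I)$$

is positive on $\mathcal T_+\setminus\{0\}$. Thus $\ell$ is an interior point of the dual cone of $\mathcal T_+$.

By the bipolar theorem, this dual cone is the closure of the convex cone generated by the functionals $v\mapsto v(\omega)(F)$, where $|\omega|=1$ and $F\in\mathcal F$ is positive semidefinite on $\mathcal C$. A convex set in finite dimensions has the same interior as its closure. By Carathéodory's theorem, $\ell$ is therefore a sum of $N\le\dim\mathcal T$ such functionals. Adding $\delta_0I/N$ to each $F$, we obtain

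$$\operatorname{Re}v(1/\rho)(QL)=\sum_{j=1}^Nv(\omega_j)(F_j)\quad\text{for all }v\in\mathcal T,$$

with $F_j\ge(\delta_0/N)I$ on $\mathcal C$.

Write $QL=G_1+\mathrm iG_2$ with $G_1,G_2\in\mathcal F$. Let $\varphi$ be a real trigonometric polynomial of degree at most $d$. Taking for $v$ the product of $\varphi$ and an arbitrary functional of the weight $d$ part gives

$$\operatorname{Re}\varphi(1/\rho)\,G_1^{(d)}-\operatorname{Im}\varphi(1/\rho)\,G_2^{(d)}=\sum_j\varphi(\omega_j)F_j^{(d)}. \tag{4.7}$$

Now put

$$\psi(\omega)=\frac{(1-\rho\omega)(1-\rho/\omega)}{1-\rho^2},\qquad \xi(\omega)=\frac{\rho(\omega-1/\omega)}{\mathrm i(1-\rho^2)},\qquad P_j=\psi(\omega_j)F_j.$$

On the unit circle $\psi$ is positive and $\xi$ is real. Moreover,

$$\psi(1/\rho)=0,\qquad \xi(1/\rho)=-\mathrm i,\qquad \zeta_j\psi(\omega_j)=1+\mathrm i\xi(\omega_j).$$

For $d=1,2$, the choices $\varphi=1$ and $\varphi=\xi$ in (4.7) show that $(QL)^{(d)}=\sum_j\zeta_jP_j^{(d)}$. For $d=0$, the choice $\varphi=1$ shows that the Hermitian parts of these two pencils agree. This proves (4.1).

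For $d=1,2$, the choice $\varphi=\psi$ gives $\sum_jP_j^{(d)}=0$. For $d=2$, the choices $\varphi=\psi\operatorname{Re}\omega$ and $\varphi=\psi\operatorname{Im}\omega$ give $\sum_j\omega_jP_j^{(2)}=0$. Thus (4.2) holds, and so does (b). □

### 4.3 Inf-sup classes

We embed an inf-sup class $\mathcal S$ in a convex class $\mathcal S'$. The data of $\mathcal S'$ include additional Hermitian maps $W_{li}$ on $H_i$, of weight two. We require

$$W_{li}\ge T_{li}^*T_{li},$$

as well as (2.1) with $\|T_{li}y\|^2$ replaced by $(W_{li}y,y)$. Both conditions are preserved by compressions. A member of $\mathcal S$ becomes a member of $\mathcal S'$ by setting $W_{li}=T_{li}^*T_{li}$.

Let $L'$ be the rectangular pencil of the system

$$\mathcal Ax=b,\qquad T_{li}x_i-z_{li}=0,\qquad W_{li}x_i-T_{li}^*z_{li}=0\quad(l<i), \tag{4.8}$$

with unknowns $x_i\in H_i$ and $z_{li}\in H_l$. On $\mathcal S$ the last equations are redundant. Their role is to make the relaxation lose nothing.

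We use the matrix Fejér–Riesz theorem [21,11] in the following form. If a matrix Laurent polynomial of degree at most $d$ is positive semidefinite on the unit circle, then it equals $\Phi^\sharp\Phi$, where $\Phi$ is a possibly rectangular matrix polynomial of degree at most $d$ that has full row rank throughout the open unit disk.

**Lemma 4.4** *If alternative (a) of Theorem 4.3 holds for $\mathcal S'$ and $L'$, then $\mathcal A_X(1/\rho)$ is singular for an ellipse $X$ in $\mathcal S$ whose dimensions are bounded in terms of $q$.*

*Proof* Let $(x,z)$ be the null vector. By (4.8), $x\ne0$. For $l<i$, the Laurent polynomial $D_{li}=W_{li}-T_{li}^\sharp T_{li}$ has degree at most two and is positive semidefinite on the circle. Factor it as $\Phi_{li}^\sharp\Phi_{li}$. Then (4.8) gives

$$0=D_{li}(1/\rho)x_i=\Phi_{li}(\rho)^*\,\Phi_{li}(1/\rho)x_i.$$

Since $\Phi_{li}(\rho)^*$ is injective, $\Phi_{li}(1/\rho)x_i=0$.

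Let $r_{li}$ be the number of rows of $\Phi_{li}$. Choosing one point in each of $\Delta_1,\dots,\Delta_l$ gives a member of $\mathcal S$ whose first $l$ spaces have dimension one and whose other spaces are zero. Let $Y^{li}$ be the direct sum of $r_{li}$ copies of this member.

Form the direct sum of the curve $(A_i(\omega),T_{li}(\omega))$ and all the $Y^{li}$. Then insert into $T_{li}$ the block $\omega^{-1}\Phi_{li}(\omega)$, mapping the original space $H_i$ to the $l$th space of $Y^{li}$. The resulting data have degree at most one.

The $i$th space of $Y^{li}$ is zero. Hence, on the circle, the new $T_{li}^*T_{li}$ is block diagonal with respect to the summands. Its block on the original $H_i$ is $W_{li}(\omega)$, and its other blocks are unchanged. By convexity of $\Delta_i$, (2.1) holds, so we have an ellipse in $\mathcal S$.

Extend $x$ by zeros. At $\omega=1/\rho$ the inserted blocks annihilate $x$, and their counterparts below the diagonal act on zero components. Thus $x$ remains a null vector. □

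### 4.4 The optimal convergence factor

**Theorem 4.5** *Let $\mathcal C$ be a convex class and $L$ a square pencil, or let $\mathcal C$ be an inf-sup class and $L=\mathcal A$. Suppose that $L(X)$ is nonsingular for all $X\in\mathcal C$. Then $\rho_*<1$, and the following hold.*

*(1) In (2.2) it suffices to take ellipses whose dimensions are bounded in terms of the block structure. If $\rho_*>0$, the supremum is attained.*

*(2) For every $\rho\in(\rho_*,1)$ there are an instance of Algorithm 4.1, applied to (4.8) in the inf-sup case, and a constant $c$ such that after $k$ steps*

$$\|b-L(X)x_k\|\le c\,\rho^k\|b\|\qquad\text{for all }X\in\mathcal C,\ b,\ k.$$

*The constant may depend on $\mathcal C$, $L$ and $\rho$, but not on the dimensions. The numbers of stored vectors and of products per step are bounded in terms of the block structure alone.*

*(3) If $\rho_*>0$, then for every algorithm and every $k$ there is a random problem in the class for which (3.1) holds with $\rho=\rho_*$, with probability at least $0.99$.*

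*Proof* Let $\rho_0$ be the supremum (2.2), restricted to the dimensions that occur in Theorem 4.3 or Lemma 4.4. For fixed dimensions the ellipses in $\mathcal C$ form a compact set. Hence $\rho_0<1$, since otherwise $L_X(1)$ would be singular for a limiting ellipse. By the same compactness, $\rho_0$ is attained if it is positive.

Let $\rho\in(\rho_0,1)$. Then alternative (b) of Theorem 4.3 holds for $L$ or $L'$, respectively, and Lemma 4.2 applies. Taking real parts in (4.1) gives

$$\operatorname{Re}(Qb,x)\ge\frac{1-\rho}{1+\rho}\|x\|_M^2,$$

where in the inf-sup case $b$ and $x$ stand for the right hand side and the solution of (4.8). Since $M$ and $Q$ are constant and $L(X)$ is bounded, (4.5) yields the residual bound.

It remains to count the steps in the inf-sup case. Let $s^{(k)}$ be the state used to compute $x_k$. By (4.2) and (4.4),

$$\sum_jP_j^{(2)}s_j^{(k)}=\rho\sum_j\omega_jP_j^{(2)}s_j^{(k-1)}.$$

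This vanishes for $k=1$. For $k\ge2$, the state $s^{(k-1)}$ is known after step $k-2$. So the products with $W_{li}=T_{li}^*T_{li}$ can be formed during steps $k-1$ and $k$, and $x_k$ is available after $k$ steps.

Comparing the residual bound with Lemma 3.1 as $k\to\infty$ gives $\rho_*\le\rho$. Hence $\rho_*=\rho_0$, which proves (1) and (2). Item (3) follows from Lemma 3.1. □

**Remark 4.6** The convex problem (4.6), posed for $\mathcal S'$ and $L'$ in the inf-sup case, is solvable for $\rho<\rho_*$ and unsolvable for $\rho>\rho_*$. Its number of unknowns depends only on the block structure. Thus $\rho_*$ can be located by bisection.

## 5 Unknown parameters

We now show that the decomposition need not be known in advance. As in the adaptive Chebyshev method [20], we use unsuccessful runs to improve the parameters. In this section $L$ is square, all weights are one, and all spaces are nonzero.

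Let $\Lambda\ge2$ and $1/\Lambda\le t\le1$. We call $X$ *$(t,\Lambda)$-regular* if all $\|X_\nu\|\le\Lambda$ and there is an $e^{-t}$-decomposition such that $P_j(X)\ge0$, $M\ge I$, and the moduli of the coefficients of $Q,S,P_1,\dots,P_N$ sum to at most $\Lambda$. For a convex class as in Theorem 4.5 and any $t\in(0,1]$ with $e^{-t}>\rho_*$, all members with nonzero spaces are $(t,\Lambda)$-regular with a common $\Lambda$.

**Theorem 5.1** *Given $L$, $\Lambda$ and $\varepsilon\in(0,1]$, there is a deterministic algorithm, knowing neither $t$ nor a class, with the following property. For every $(t,\Lambda)$-regular $X$ it reaches the relative residual $\mathrm{tol}\in(0,1)$ within*

$$\frac1t\Big((1+\varepsilon)\log\frac1{\mathrm{tol}}+c\,\varepsilon^{-2}\log^3\frac\Lambda\varepsilon\Big)$$

*steps. It stores, and multiplies in each step, at most $c\,\varepsilon^{-1/2}\log\Lambda$ vectors. The constant $c$ depends only on $L$.*

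*Proof* The algorithm tries the levels $t'=(1+\varepsilon/3)^{-l}$, $l=0,1,\dots$, with $\rho=e^{-t'}$. One of them, which we call *good*, satisfies $t/(1+\varepsilon)\le t'\le t/(1+\varepsilon/3)$.

*Fixing the nodes.* At level $t'$ the numbers $\zeta_j$ range over the boundary of the disk

$$D(t')=\{\zeta:h(\zeta)\ge0\},\qquad h(\zeta)=2\coth t'\operatorname{Re}\zeta-1-|\zeta|^2.$$

Choose nodes on this circle so that each arc adjacent to a node $\zeta$ has length at most $\sqrt\varepsilon(1+|\zeta|)/10$. For $t'\ge1/(2\Lambda)$ we have $\oint|d\zeta|/(1+|\zeta|)=O(\log\Lambda)$, so $N=O(\varepsilon^{-1/2}\log\Lambda)$ nodes suffice.

On the circular segment between two neighboring nodes, $h$ is at most a quarter of the squared chord length. Hence $h\le\varepsilon(1+|\zeta|^2)/100$ there. At the good level, $\coth t'\ge(1+\varepsilon/7)\coth t$, because $d\log\tanh t/d\log t\ge1/2$ on $(0,1]$. Hence $h\ge\varepsilon(1+|\zeta|^2)/7$ on $D(t)$. The polygon spanned by the nodes therefore contains a neighborhood of $D(t)$ of radius $(\varepsilon/\Lambda)^{O(1)}$.

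It follows that every point of $D(t)$ is a convex combination of the nodes with all weights at least $2\delta$, where $\delta=(\varepsilon/\Lambda)^{O(1)}$ is known. Substituting these combinations in (4.1) gives a decomposition at the good level with the chosen nodes, with $\mathcal P\ge2\delta I$, and with the same bound $\Lambda$ on its coefficients.

For fixed nodes, the decompositions form a real vector space of dimension $O(N)$. Let $\mathcal G$ be the set of those with coefficient norm at most $2\Lambda$ and $\mathcal P\ge\delta I$. At the good level, $\mathcal G$ contains a ball of known radius $(\varepsilon/\Lambda)^{O(1)}$.

*Testing a candidate.* Take a decomposition with coefficient norm at most $2\Lambda$. Call $y=(y_1,\dots,y_N)$ a *witness* if $(\mathcal Py,y)<\delta\|y\|^2$. From a witness we obtain, in one step, a linear inequality that holds on $\mathcal G$ and fails for the candidate.

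If $M$ has an eigenvector $u$ with eigenvalue less than $\delta$, then $y_j=u$ is a witness. For a unit vector $u$ and $y_j=(\operatorname{Re}\zeta_j)^{1/2}u$, (4.1) gives

$$(\mathcal Py,y)\le\|L(X)\|\,\|Q^*u\|,\qquad \|y\|^2\ge\tanh(t'/2).$$

So either we have a witness, or $M\ge\delta I$ and $\|Q^{-1}\|\le(\Lambda/\varepsilon)^{O(1)}$.

In the second case we run Algorithm 4.1 with the current residual $r$ as right hand side. The increments $d^{(k)}=s^{(k+1)}-s^{(k)}$ satisfy $d^{(k+1)}=\rho\,\mathcal Ud^{(k)}$. Even when $\mathcal P$ is indefinite, Lemma 4.2 and (4.1)–(4.4) give

$$(\mathcal Pd^{(k)},d^{(k)})=\rho^{2k+2}\|x_0\|_M^2,\qquad Q(r-Lx_k)=-2\sum_j\frac{P_jd_j^{(k)}}{1-\rho\omega_j}.$$

Hence there is a known $K=(\Lambda/\varepsilon)^{O(1)}$ such that $\|r-Lx_k\|\le K\rho^k\|r\|$ unless $d^{(k)}$ is a witness.

We stop the run when the tolerance is reached or this bound first fails. After a failure at index $k\geq1$, we accept the correction $x_{k-1}$ if it reduces the residual. A run that reduces the residual by a factor $R\ge1$ thus takes at most $(\log R+\log K)/t'+O(1)$ steps. For the final run, $R$ is counted only down to the tolerance.

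*Choosing the candidates.* At each level we start from the ball of radius $2\Lambda$, test the centroid of the current body, and cut with the resulting inequality. By Grünbaum's theorem [15], a half-space that excludes the centroid contains at most the fraction $1-1/e$ of the volume. After $O(N\log(\Lambda/\varepsilon))$ cuts, the body is too small to contain the ball found above, and we pass to the next level. This cannot happen at the good level, so the algorithm terminates there at the latest.

All levels used have $t'\ge t/(1+\varepsilon)$, and the sum of their reciprocals is $O(1/(\varepsilon t))$. The numbers $\log R$ sum to at most $\log(1/\mathrm{tol})$. Adding the costs of all runs proves the bound. □

## 6 Examples

By Theorem 4.5, finding the optimal factor only requires deciding where an ellipse can become singular. We write $1/\rho=e^t$ and $\rho_*=e^{-t_*}$.

### 6.1 The class of Liesen and Parlett

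**Proposition 6.1** *Let $0<\mu<\gamma<\lambda$ and $\kappa=\lambda/\mu$. For the convex class of matrices (1.1) with $\mathcal M(\gamma)\ge0$, $A\le\lambda I$ and $C\ge\mu I$,*

$$\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof* Let $\mathcal Av=zv$ with $v\ne0$, and let $\mathcal J=I\oplus(-I)$. Then $\mathcal M(\gamma)v=(z-\gamma)\mathcal Jv$. If $z$ were not real, this would force $(\mathcal M(\gamma)v,v)=0$, hence $\mathcal M(\gamma)v=0$ and $z=\gamma$. So the spectrum is real, and the Hermitian part $A\oplus C$ confines it to $[\mu,\lambda]$.

For an ellipse and the Chebyshev polynomial $C_k$, put

$$Y(\omega)=\omega^{-k}C_k\Big(\frac{(\lambda+\mu)I-2\mathcal A_X(\omega)}{\lambda-\mu}\Big).$$

This is a polynomial in $1/\omega$ with spectral radius at most one on the circle. The maximum principle, applied to the traces of its powers, gives the same bound at $1/\rho$. If $\mathcal A_X(1/\rho)$ is singular, then $\rho^kC_k(\frac{\kappa+1}{\kappa-1})\le1$ for all $k$. This gives the upper bound on $\rho_*$.

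Conversely, let $\theta=(2-\omega-\omega^{-1})/4$ and take the scalars

$$A=\gamma+(\lambda-\gamma)\theta,\qquad C=\mu+(\gamma-\mu)\theta,\qquad B=\tfrac14\sqrt{(\lambda-\gamma)(\gamma-\mu)}\,(\omega-\omega^{-1}).$$

On the circle, $0\le\theta\le1$ and $|B|^2=(A-\gamma)(\gamma-C)$, so this is an ellipse in the class. Its determinant is $\gamma(\mu+(\lambda-\mu)\theta)$, which vanishes at $\omega=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. □

For $\mathcal M(\gamma)>0$, the error bound [18, (5.4)] gives exactly this factor for the CG method of Liesen and Parlett. Thus, on this class, no other use of the blocks improves on its worst-case factor.

### 6.2 A zero (2,2) block

**Proposition 6.2** *Consider the inf-sup class of matrices (1.1) with $C=0$, $a_1I\le A\le a_2I$ and $\sigma^2I\le BB^*\le\beta^2I$, where $0<a_1<a_2$ and $0<\sigma\le\beta$. Put $\kappa=a_2/a_1$ and $\chi=\beta/\sigma$. Then $t_*$ is the positive solution of*

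$$\frac t2+\operatorname{artanh}(\chi\tanh t)=\operatorname{artanh}\frac1{\sqrt\kappa}. \tag{6.1}$$

In particular, $1/t_*\sim\sqrt\kappa\,(\chi+\frac12)$ as $\kappa\to\infty$.

*Proof* Put $c=(a_2+a_1)/2$, $d=(a_2-a_1)/2$ and $\tau=2\operatorname{artanh}(\chi\tanh t)$. Define $\phi\in(0,\pi/2)$ by $\tan(\phi/2)=\chi\tanh t$, so that $\cos\phi=1/\cosh\tau$ and $\sin\phi=\tanh\tau$. The quantity

$$E(t)\equiv c\cos\phi-d\cosh t-d\sinh t\,\sin\phi=\frac{c-d\cosh(t+\tau)}{\cosh\tau}$$

vanishes at the solution of (6.1) and is positive for smaller $t$.

Let $f$ be a Laurent polynomial of degree at most $j$ with norm at most one on the circle. Chebyshev's inequality gives $\|f(e^t)+f(e^{-t})\|\le2\cosh jt$. For $j=1$, evaluation at $\pm\mathrm i$ also gives $\|f(e^t)-f(e^{-t})\|\le2\sinh t$.

Suppose that an ellipse is singular at $e^t$, where $t$ is smaller than the solution of (6.1). Let $(x,y)$ be a null vector. The preceding bounds give

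$$A(e^t)=cI+d\cosh t\,G_1+\mathrm i\,d\sinh t\,G_2 \tag{6.2}$$

with Hermitian contractions $G_1,G_2$. This matrix is nonsingular because $d\cosh t<c$. Hence $y\ne0$, and we take $\|y\|=1$.

With $u_\pm=T_{12}(e^{\pm t})y$ we have $A(e^t)x=-u_+$ and $(x,u_-)=0$. Applying the bounds to $T_{12}y$, and to $y^*T_{12}^\sharp T_{12}y-(\beta^2+\sigma^2)/2$, gives

$$\|u_+-u_-\|\le2\beta\sinh t,\qquad \operatorname{Re}(u_+,u_-)\ge\sigma^2\cosh^2t-\beta^2\sinh^2t>0.$$

Since $\|u_+\|\|u_-\|\le\operatorname{Re}(u_+,u_-)+\frac12\|u_+-u_-\|^2$, the angle between $u_+$ and $u_-$ is at most $\phi$. Here angles refer to the real inner product $\operatorname{Re}(\cdot,\cdot)$.

Thus $x\ne0$, and the angle between $x$ and $A(e^t)x$ is at least $\pi/2-\phi$. Rescale so that $\|x\|=1$. There is then a unit vector $m$, at angle $\phi$ from $x$, with $\operatorname{Re}(A(e^t)x,m)\le0$. But $\operatorname{Re}(\mathrm iG_2x,x)=0$, so (6.2) gives $\operatorname{Re}(A(e^t)x,m)\ge E(t)>0$. This is a contradiction.

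Now let $t$ solve (6.1), and take

$$T_{12}(\omega)=\tfrac12\big[\sigma(\omega+\omega^{-1}),\ \beta(\omega-\omega^{-1})\big]^T. \tag{6.3}$$

The vectors $u_\pm=T_{12}(e^{\pm t})\in\mathbb R^2$ have polar angles $\pm\phi/2$. Let $x$ and $m$ be the unit vectors with polar angles $(\pi-\phi)/2$ and $(\pi+\phi)/2$, so that $x\perp u_-$ and $m\perp u_+$. Let $G$ be the reflection with $Gx=-m$, let $R$ be the rotation by $-\pi/2$, and put

$$A(\omega)=cI+\tfrac d2\big((\omega+\omega^{-1})G+(\omega-\omega^{-1})R\big).$$

Since $GR=-RG$, this matrix is Hermitian with eigenvalues $c\pm d$ on the circle. Finally, $(A(e^t)x,m)=E(t)=0$. So $A(e^t)x$ is a multiple of $u_+$, and the ellipse is singular at $e^t$. □

### 6.3 Multiple saddle point matrices

We finally consider block tridiagonal saddle point matrices, cf. [24], with every second block row negated. Up to the signs of the off-diagonal blocks, they have the form in Definition 2.2.

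**Proposition 6.3** *Let $q=r+1\ge2$. Consider the inf-sup class whose only nonzero data are $A_1=A_1^*$ and $T_{i,i+1}=B_i^*$, with*

$$a_1I\le A_1\le a_2I,\qquad \sigma_i^2I\le B_iB_i^*\le\beta_i^2I\quad(i=1,\dots,r),$$

*where all bounds are positive. If $\Theta=\sqrt{a_2/a_1}\,\prod_i\beta_i/\sigma_i>1$, then*

$$\operatorname{arsinh}\frac{3^{-r-2}}{2\Theta}\le t_*\le\operatorname{artanh}\frac1\Theta.$$

Thus, for fixed $r$ and $\Theta\ge2$, the optimal asymptotic number of steps per digit is of order $\Theta$. For $r=1$ this order is known [22].

*Proof* The block pivots are $S_0=A_1$ and $S_i=B_iS_{i-1}^{-1}B_i^*$. They are positive definite, and the condition number of $S_i$ is at most $(a_2/a_1)\prod_{l\le i}\beta_l^2/\sigma_l^2$.

Choose constant diagonal $2\times2$ matrices $A_1,B_1,\dots,B_{r-1}$ for which $S_{r-1}=\operatorname{diag}(s_1,s_2)$, with $s_1\ge s_2$, attains this bound. Take $B_r^*$ as in (6.3). At $e^t$ the last pivot is $\sigma_r^2\cosh^2t/s_1-\beta_r^2\sinh^2t/s_2$, which vanishes when $\tanh t=1/\Theta$. This proves the upper bound on $t_*$.

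For the lower bound, take any ellipse and suppose that $\epsilon\equiv2\Theta\sinh t\le3^{-r-2}$. Let $S_i$ and $\widetilde S_i$ be its pivots at $1$ and at $e^t$, and put $Z_i=S_i^{-1/2}\widetilde S_iS_i^{-1/2}$ and $Z_{-1}=I$. Factor $A_1=\Phi^\sharp\Phi$ with $\deg\Phi\le1$. The matrices

$$V_0=\Phi(1)S_0^{-1/2},\qquad V_i=S_{i-1}^{-1/2}B_i(1)^*S_i^{-1/2}$$

are isometries.

A Laurent polynomial $f$ of degree at most one, with norm at most one on the circle, satisfies $\|f(e^{\pm t})-f(1)\|\le2\sinh t$. Together with $\lambda_{\min}(S_i)\ge\sigma_i^2/\lambda_{\max}(S_{i-1})$, this gives

$$Z_i=(V_i+E_i)^*Z_{i-1}^{-1}(V_i+E_i'),\qquad \|E_i\|,\ \|E_i'\|\le\epsilon.$$

If $\|Z_{i-1}-I\|\le1/2$, it follows that $\|Z_i-I\|\le3\|Z_{i-1}-I\|+3\epsilon$. By induction, $\|Z_i-I\|\le(3^{i+2}-3)\epsilon/2\le1/2$ for all $i\le r$. So all pivots at $e^t$ exist and are nonsingular. □

## 7 Concluding remarks

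For convex classes and inf-sup classes of nonsingular matrices, we have characterized the optimal convergence factor and shown that it is approached by recurrences of bounded length. These recurrences use a constant row transformation and an inner product built from the blocks, the two ingredients of [18]. Working with several copies of the unknown removes the need for separated spectra or a small coupling block.

The results concern the worst case over a class, and they count steps of simultaneous products. They do not give the best constants when products are performed and charged one at a time. Theorem 5.1 does not cover inf-sup classes, and it does not count the work on the parameters, which is independent of the dimensions. We have not treated classes defined by a lower bound on the Schur complement $C+BA^{-1}B^*$, nor the effect of rounding errors.

## References

1. M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.
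2. M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.
3. F. Bouchut, *Construction of BGK models with a family of kinetic entropies for a given system of conservation laws*, J. Statist. Phys., 95 (1999), pp. 113–170.
4. J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.
5. D. Burns, N. Levenberg, and S. Ma'u, *Pluripotential theory for convex sets in $\mathbb R^N$*, Math. Z., 250 (2005), pp. 91–111.
6. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.
7. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).
8. J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.
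9. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
10. E. G. Effros and S. Winkler, *Matrix convexity: operator analogues of the bipolar and Hahn–Banach theorems*, J. Funct. Anal., 144 (1997), pp. 117–152.
11. L. Ephremidze, I. Spitkovsky, and E. Lagvilava, *Rank-deficient spectral factorization and wavelets completion problem*, Int. J. Wavelets Multiresolut. Inf. Process., 13 (2015).
12. A. Fettweis, *Wave digital filters: theory and practice*, Proc. IEEE, 74 (1986), pp. 270–327.
13. B. Fischer, A. Ramage, D. J. Silvester, and A. J. Wathen, *Minimum residual methods for augmented systems*, BIT, 38 (1998), pp. 527–543.
14. C. Greif, J. Liesen, and J. Ramme, *On Bramble-Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.
15. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.
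16. C. F. Jagels and L. Reichel, *A fast minimal residual algorithm for shifted unitary matrices*, Numer. Linear Algebra Appl., 1 (1994), pp. 555–570.
17. D. Kovalev and E. Borodich, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601, 2024.
18. J. Liesen and B. N. Parlett, *On nonsymmetric saddle point matrices that allow conjugate gradient iterations*, Numer. Math., 108 (2008), pp. 605–624.
19. J. Liesen and J. Ramme, *Spectral properties of certain nonsymmetric saddle point matrices*, Electron. Trans. Numer. Anal., 60 (2024), pp. 276–291.
20. T. A. Manteuffel, *Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration*, Numer. Math., 31 (1978), pp. 183–208.
21. M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl., 23 (1968), pp. 139–147.
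22. A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proc. AISTATS, 2022.
23. H. Shugart and J. M. Altschuler, *Min-max optimization is strictly easier than variational inequalities*, arXiv:2511.03052, 2025.
24. J. Sogn and W. Zulehner, *Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems*, IMA J. Numer. Anal., 39 (2019), pp. 1328–1359.
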